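# Near-Optimal Foresighted Deception in Polynomial Time, With or Without Discounting

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the stochastic deception game (SDG) of He, Islam, Jin and Dai, a defender pays to hide the state of a dynamic system. Their main result is the convergence of an iteration for a fixed discount factor $\beta<1$. This work gives deterministic algorithms that compute an $\epsilon$-optimal defender strategy in time polynomial in the input length and $\log(1/\epsilon)$. The model is assumed known and rational, deception fails with probability exponentially small in the effort, and a deceived attacker follows a known distribution. The algorithms cover $\beta=1-2^{-M}$ with $M$ in binary, and the undiscounted average reward, for which the strategy uses one counter. The best previous result in these regimes computes only values, and only for games with finitely many actions. The usual reduction of the undiscounted problem to a discounted one is shown to be infeasible: when the deceived attacker's distribution need not be uniform, the required horizon $1/(1-\beta)$ can be a tower of exponentials of height linear in the number of states.**

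## I. Introduction

A protected system usually outlives any single attack, so its defender must weigh the present cost of deception against its future benefit. He, Islam, Jin and Dai [1] modelled this trade-off as a stochastic deception game (SDG). Their main result [1, Proposition 1] states that an iterative algorithm converges for every discount factor $\beta<1$. It gives no rate, and the limit is not claimed to be optimal. Their experiments measure the *average* reward, which that result does not cover.

Two lines of earlier work bear on these questions. The first treats a discounted game as a contraction, following Shapley [2]. OpenAI [3] recently gave a polynomial-time algorithm for maximum-norm contractions (see also [4]). It applies to the SDG when $\beta$ is written in binary, so that case is not new here. The second line concerns undiscounted games. Mertens and Neyman [5] proved that finite games have a value. The results of Bolte, Gaubert and Vigeral [6] imply that the normalized SDG values converge as $\beta\to1$, but give no algorithm. Solan and Vieille [7] compute undiscounted strategies for finite games without a polynomial time bound, and Oliu-Barton [8] computes values in polynomial time for a fixed number of states. The closest work is that of Asadi, Chatterjee, Ibsen-Jensen and Totzke [9]. They approximate undiscounted values of finite games in polynomial time, by solving a discounted game with $1-\beta=2^{-M}$ and $M$ in binary.

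Two obstacles separate [9] from a solution of the SDG. First, it computes values and expressly makes no claim about strategies. Second, an SDG has unbounded efforts and a transcendental Bellman operator, and no discount factor of that size need be adequate. This work overcomes both, for a known model and any fixed response of the deceived attacker.

- Proposition 1 computes a globally $\epsilon$-optimal stationary strategy in polynomial time, even for $1-\beta=2^{-M}$ with $M$ in binary.
- Proposition 2, the main result, computes the undiscounted value and an $\epsilon$-optimal strategy for the average reward in polynomial time. Its key step replaces an infeasibly long horizon by a penalty on large efforts.
- Proposition 3 shows that, over all responses, the worst-case horizon is a tower whose height is essentially the number of states.

Ordinary zero-sum stochastic games are a special case. To the best of our knowledge, the strategy guarantee of Proposition 2 is new even for them.

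Section II presents an example and the model. Sections III and IV treat the discounted and undiscounted problems. Section V determines the required horizon, and Section VI concludes.

## II. Problem Formulation

### A. The Intrusion Ladder Game

Consider a network with $n$ layers of defense. In state $i\in\{1,\dots,n\}$ an intruder faces layer $i$, and the defender earns $1$ per timeslot. State $n+1$ is a permanent breach and earns $0$. The intruder can *advance* to state $i+1$, or *wait*, in which case it is evicted to state $1$. The defender only chooses an effort $d\ge0$, at cost $d$. The effort hides the state with probability $1-e^{-32d}$, and an intruder who cannot see the state waits.

A layer reached with frequency $f$ can afford an effort of order $1/f$. The next layer is then reached with a frequency exponentially small in $1/f$. The defender therefore survives for an enormous time, although its long-run value is zero (Section V).

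### B. The SDG Model

An SDG has a set $\mathcal S$ of $n$ states, finite action sets $\mathcal D$ and $\mathcal A$, rewards $R(s,a,b)\in[0,1]$, transition probabilities $\mathbb P(\bar s|s,a,b)$, a deception coefficient $\lambda\ge0$, and a *response* distribution $\nu_s$ on $\mathcal A$ for each state. Other reward ranges are handled by a shift and a change of units.

In each timeslot the defender sees $s$ and spends $d\ge0$. With probability $e^{-\lambda d}$ the state *leaks*, and the attacker chooses $b$ knowing the whole history. Otherwise $b$ is drawn from $\nu_s$. The defender learns which case occurred, chooses $a$ without seeing $b$, and receives $r=R(s,a,b)-d$. The analysis in [1] takes $\nu_s$ uniform, whereas here it is arbitrary.

All data are rational and known, with total binary length $L$. The accuracy is $\epsilon=2^{-k}\le1/2$, logarithms written $\log$ have base two, and $\|\cdot\|$ is the maximum norm.

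With $\tilde Q(s,a,b)=R(s,a,b)+\beta\sum_{\bar s}\mathbb P(\bar s|s,a,b)V(\bar s)$, the iteration of [1] is $V\leftarrow\mathcal TV$, where

$$(\mathcal TV)(s)=\max_{d\ge0}\Big\{-d+e^{-\lambda d}\,\mathrm{val}\,\tilde Q(s,\cdot,\cdot)+(1-e^{-\lambda d})\max_a\sum_b\nu_s(b)\tilde Q(s,a,b)\Big\}.\tag{1}$$

*Fact 1:* $\mathcal T$ is a monotone $\beta$-contraction. Its fixed point $V_\beta$ maximizes all objectives of problem (**P**) in [1] simultaneously, and no defender strategy guarantees more.

*Proof:* This is Shapley's argument [2]. Values, averages and maxima are monotone and commute with adding constants. For fixed efforts, the constraints of (**P**) define the fixed point of a monotone contraction dominated by $\mathcal T$. The efforts attaining (1) at $V_\beta$ give $V_\beta$ itself. An attacker who plays optimally in $\tilde Q$ after each leak holds every strategy to $V_\beta$. ∎

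Put $\theta=1-\beta$ and $\vartheta=\theta/\beta$. Discounted payoffs are normalized by $\theta$, so the value is $v_\beta=\theta V_\beta\in[0,1]^{\mathcal S}$. The *guarantee* of a strategy is its worst-case normalized payoff from each initial state.

A stationary strategy is described by *weights*:

- odds $\rho_s$, giving leak probability $1/(1+\rho_s)$ at cost $c(\rho_s)=\lambda^{-1}\ln(1+\rho_s)$;
- vectors $x_s$ and $y_s$, proportional to the action probabilities after a leak and after a successful deception.

A *float* is a number $i2^j$ with integers $i,j$ in binary. If $\lambda=0$, the SDG is an ordinary stochastic game. Odds and costs are then zero, and all steps and constants involving them or $\lambda$ are omitted.

## III. Solving the Discounted SDG

Section IV will need the *penalized cost*

$$\tilde c(\rho)=c(\rho)\ \text{ if }\rho\le2^D,\qquad \tilde c(\rho)=2^G\ \text{ otherwise},\tag{2}$$

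where $D,G$ are positive integers in binary with $2^G\ge c(2^D)$. This section applies to either cost, denoted by $\bar c$.

Split each state into three nodes: $s$, where the effort is chosen, and two action nodes $s^{\rm o}$ (observed) and $s^{\rm h}$ (hidden). For a vector $p$ on the nodes, define

$$\begin{aligned}T_s(p)&=\max\Big\{-1,\ \sup_\rho\Big[\frac{p_{s^{\rm o}}+\rho\,p_{s^{\rm h}}}{1+\rho}-\theta\bar c(\rho)\Big]\Big\},\\ T_{s^{\rm o}}(p)&=\mathrm{val}\Big[\theta R(s,a,b)+\beta\sum_{\bar s}\mathbb P(\bar s|s,a,b)p_{\bar s}\Big]_{a,b}.\end{aligned}\tag{3}$$

Define $T_{s^{\rm h}}$ like $T_{s^{\rm o}}$, with the columns averaged into one according to $\nu_s$. The operator $T$ is monotone and nonexpansive, and $T^2$ is a $\beta$-contraction. Its fixed point is nonnegative and agrees on $\mathcal S$ with the value of the game with cost $\bar c$.

A *restricted game* confines each $\rho_s$ to a closed interval with positive float endpoints. At each action node it allows only mixtures of finitely many *rows*. A row is a nonnegative vector of floats on $\mathcal D$ with sum at least one, played after normalization. The floor $-1$ in (3) keeps the values of restricted games in $[-1,1]$.

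*Lemma 1:* Let $\theta=\theta_02^{-M}\in(0,1)$, with a rational $\theta_0$ and an integer $M$ in binary. The values of a restricted game can be approximated within $\delta$ in time polynomial in its description length and $\log(1/\delta)$.

*Proof:* See Appendix A. ∎

These approximations are far too coarse for a greedy strategy, whose loss can be of order $\delta/\theta$. Algorithm 1 instead fixes the weights one at a time by comparing restricted games.

---

**Algorithm 1** Discounted Strategy for the Defender

**Initialization:** Let $I=\lceil\log(4|\mathcal D|(2+1/\lambda)/(\theta\delta))\rceil$, where $\delta<1$ is the largest power of two satisfying $6n^2|\mathcal D|\delta(\log(2I/\delta)+3)\le\epsilon/2$. The *grid* consists of the numbers $(1+j\delta)2^i\in[2^{-I},2^I]$ with integers $i$ and $0\le j<1/\delta$. Confine all odds to $[2^{-I},2^I]$, and take the unit vectors as rows.

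**To bisect an interval:** While it has an interior grid point, split it at its median grid point. Estimate the state values of both resulting games within $\delta$ by Lemma 1, and keep the half with the larger sum of estimates. Finally, shrink the interval to its lower endpoint.

- (S1) Bisect the interval of each $\rho_s$.
- (S2) At each action node, start with the first row $\mathbf m$ and merge each further action $a$ into it as follows. Let $2^j$ be the largest power of two not exceeding $\|\mathbf m\|$. Replace the rows $\mathbf m$ and $\mathbf 1_a$ by the rows $\mathbf m+\rho2^j\mathbf 1_a$ at the two endpoints of $\rho\in[2^{-I},2^I]$. Bisect this interval, and call the resulting row $\mathbf m$.
- (S3) Return the remaining weights and a $\delta$-approximation $\hat v$ of the final state values.

---

*Proposition 1:* For $\theta$ as in Lemma 1, Algorithm 1 runs in time polynomial in $L$, $k$ and the lengths of $\theta_0,M$ (and of $D,G$ if $\bar c=\tilde c$). It returns a stationary strategy with positive float weights. If $v$ is the value of the game with cost $\bar c$, the guarantee $g$ of this strategy satisfies

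$$v-\epsilon/2\le g\le v,\qquad\|\hat v-g\|\le\epsilon/2 .$$

*Proof:* See Appendix A. ∎

By contrast, the iteration (1) started at zero needs order $1/\theta$ steps for constant accuracy, even with a single state.

## IV. Solving the Undiscounted SDG

As $\beta\to1$, an effort of order $\log(1/\theta)$ eventually exceeds every constant. At any discount factor with a short description, however, it is still small compared with the constants that arise in the ladder game. Algorithm 2 corrects this by overcharging all large efforts through (2). It solves one penalized game and then extrapolates the resulting strategy to all larger discount factors.

---

**Algorithm 2** Undiscounted Strategy for the Defender

**Initialization:** Replace $\epsilon$ by $\epsilon/16$. Put

$$K=8n+1,\quad m=1+n(2|\mathcal D|+2),\quad \kappa=\frac{\ln2}{\lambda},\quad \Gamma=(2n|\mathcal D|^2)^n2^{2nL}.$$

Choose $B=2^{\mathrm{poly}(L+k)}$ to be a power of two that is at least $2^{10}$ times each of $1/\epsilon$, $\kappa$, $1/\kappa$, $\Gamma$ and $2^{m^2}(4K)^m$. Set $D=B^{n+2}$, $G=4BD$ and $J=BG$.

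- (M1) Run Algorithm 1 with cost $\tilde c$ and $\theta=2^{-J}$. Call $s$ *expensive* if $\rho_s>2^D$.
- (M2) Let $e$ list $e_0=\log(1/\vartheta)$, the logarithms of all weights, and a cost coordinate $f_s=G$ for each expensive state. Choose an integer vector $\bar e$ with $\|\bar e-e\|\le1$, $\bar e_0=J$, and cost coordinates $G$.
- (M3) Find an integer $1\le q_0\le B$ and an integer vector $z$ with $\|z-q_0\bar e/G\|\le1/(4K)$. For $\tau\ge0$, let $\sigma_\tau$ be the stationary strategy whose log-weights are those in $e+\tau z$.
- (M4) Put $\alpha=2/(2z_0-1)$ and $u_1=\epsilon\alpha(2^J-1)/2$. Return $\hat v$ and the following *counter strategy*. In timeslot $t$, play $\sigma_\tau$ with $\tau=\alpha\log(u_t/u_1)$, and then set

$$u_{t+1}=\max\{u_1,\ u_t+r_t-\hat v(s_t)+4\epsilon\}.\tag{4}$$

---

Step (M3) uses the polynomial-time algorithm of [10, Proposition 1.39]. Given $m$ rationals $\xi_j$ and a rational $\eta\in(0,1)$, it finds integers with $|z_j-q_0\xi_j|\le\eta$ and $1\le q_0\le2^{m(m+1)/4}\eta^{-m}$. Its use to preserve the signs of short linear forms follows Frank and Tardos [11]. The counter is an adaptation of [5]. The strategy is output as the polynomial-length list of weights, $z$, $J$ and $\hat v$.

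*Proposition 2:* The limit $v_1=\lim_{\beta\to1}v_\beta$ exists. Algorithm 2 runs in deterministic time polynomial in $L$ and $k$, and the following hold for the requested accuracy $\epsilon$.

1. $\|\hat v-v_1\|\le\epsilon$.
2. For each $\beta\in[1-2^{-J},1)$, the strategy $\sigma_\tau$ with $2^{\tau z_0}=\beta/(\theta(2^J-1))$ guarantees $v_1-\epsilon$ in the $\beta$-discounted SDG.
3. Against every attacker, from every state $s_1$, and for every $T\ge2^{2J}$, the counter strategy satisfies
$$\mathbb E\Big[\frac1T\sum_{t=1}^Tr_t\Big]\ge v_1(s_1)-\epsilon .$$
4. No strategy keeps this expected average above a constant larger than $v_1(s_1)$ against all attackers for all large $T$.

*Proof:* See Appendix B. ∎

## V. The Required Horizon

Let $\exp^{(j)}$ be the $j$-fold iterate of $x\mapsto2^x$, and put $\mathrm{tow}(j)=\exp^{(j)}(1)$.

*Proposition 3:*

1. There is a polynomial $P$ such that every SDG with $n$ states satisfies $\|v_\beta-v_1\|\le\epsilon$ whenever $1/(1-\beta)\ge\exp^{(n+2)}(P(L+k))$.
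2. The ladder game with $n$ layers has $v_1=0$, but $v_\beta(1)\ge1/2$ whenever $1/(1-\beta)\le\mathrm{tow}(n)$.

*Proof:* See Appendix C. ∎

For finite games, a doubly exponential horizon suffices [8], and [9] depends on this bound. In the ladder game, a useful discount $1-2^{-M}$ needs $M>\mathrm{tow}(n-1)$. Hence no solver of the unpenalized discounted game, including (1) and Algorithm 1, gives a polynomial-time method for $v_1$ merely by taking $\beta$ close to one.

The lower bound uses a non-uniform response and is not claimed for the uniform response of [1]. Propositions 1 and 2 hold for both.

## VI. Conclusions and Future Works

For a known SDG with a fixed response to deception, near-optimal defender strategies can be computed in polynomial time, with or without discounting. This holds although the discounted values may approach their limit only after a tower-sized horizon. The polynomial inherits a large degree from [3], [9], and no practical efficiency is claimed. Unknown environments are not treated. Another open case is an attacker who also buys unbounded effort, since Lemma 6 below uses the fact that only one player does so.

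## Appendix A: Proof of Proposition 1

### A. Proof of Lemma 1

An integer is $(J_0,K_0)$-*sparse* if it is a sum of at most $K_0$ terms $\pm2^j$ with $0\le j\le J_0$. It is stored as a list of signs and binary exponents. Two such lists can be added, multiplied and compared in polynomial time [9, Section 2]. Two further results of [9] are used. The first builds on [3].

*Lemma 2 ([9, Theorem 2.5]):* Let $\Lambda:\mathbb Z^N\to\{\pm1\}^N$. Call $(h,\ell)\in\{\pm1\}\times\mathbb Z^N$ consistent if, for all $p$ and $i$,

$$h(\ell_i-p_i)=\max_jh(\ell_j-p_j)\ge0\quad\Longrightarrow\quad\Lambda_i(p)=h.$$

A deterministic algorithm with oracle access to $\Lambda$ returns $p$ such that $h(\ell-p)\le0$ for every consistent pair with $(J_0,K_0)$-sparse entries. Its time, and the lengths of its queries and output as lists, are polynomial in $N$, $K_0$ and $\log(J_0+2)$.

*Lemma 3 ([9, Lemma 5.1]):* Let $A$ be an integer matrix whose entries are such lists, let $|A|$ be its entrywise absolute value, and let $\sigma=2^{-k'}$. In time polynomial in the input length and $k'$, one can compute a sign that is $+1$ if $\mathrm{val}(A-\sigma|A|)\ge1$ and $-1$ if $\mathrm{val}(A+\sigma|A|)\le-1$.

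It suffices to reach accuracy $9\delta$ for a power of two $\delta\le1/2$. Put $N=3n+3$ and $\zeta=\delta/(2N)$. Let $\sigma=2^{-k'}$, $\mu$ and $\gamma$ be the largest powers of two not exceeding $\zeta/6$, $\theta\delta/16$ and $\mu/(2N)$, respectively.

At an action node $i$, let $U_i(p)$ be the matrix of (3), with the allowed normalized rows, minus $p_i$ in every entry. At a state $s$, the *residual* of an option (an allowed $\rho$, or the floor) is its expression in (3) minus $p_s$. At the fixed point $w$, each $U_i(w)$ has value zero, and the largest residual at each state is zero.

*The oracle.* Let $p$ be $\gamma$ times the integer query. At an action node, answer $+1$ if $\mathrm{val}(U_i-\sigma|U_i|)\ge\mu$ and $-1$ if $\mathrm{val}(U_i+\sigma|U_i|)\le-\mu$. Lemma 3 supplies such a sign after we use unnormalized rows and clear denominators with a factor of at least $1/\mu$. Multiplying rows by factors of at least one preserves both margins.

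At a state, answer $+1$ if the largest residual is at least $\mu$, and $-1$ if it is at most $-\mu$. In terms of $q=1/(1+\rho)$, the residual with cost $c$ is concave. It is maximized at an endpoint or at $q=\theta/(\lambda(p_{s^{\rm h}}-p_{s^{\rm o}}))$. Where the cost is $2^G$, it is affine in $q$. There are thus constantly many candidates, each a ratio of sparse integers. Only $\ln(1/q)$ must be approximated, to error $\lambda\mu/(2\theta)$, which requires polynomially many bits. The oracle therefore runs in polynomial time.

*Sparse bounds.* We adapt the rounding of gaps in [9, Lemma 4.1] and [12] to the effort nodes. Let $t_0<\dots<t_l$ be the distinct numbers among $-1,0,1$ and the entries of $w$, so $l<N$. Fix $h\in\{\pm1\}$ and put $\alpha_j=1+h(2j+1)\zeta$.

Round $(1+2hj\zeta)(t_j-t_{j-1})$ down to $k'$ significant bits. Since $6\sigma\le\zeta$, the result multiplied by any $\chi\in[1-\sigma,1+\sigma]$ lies between $\alpha_{j-1}(t_j-t_{j-1})$ and $\alpha_j(t_j-t_{j-1})$. Drop its bits below $\gamma$, and take what remains as $\Phi(t_j)-\Phi(t_{j-1})$, starting from $\Phi(-1)=-1-4h\delta$. Summing over gaps, and using that $h\alpha_j$ increases with $j$, gives

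$$h\chi\big(\Phi(t_i)-\Phi(t_j)\big)\ge h\alpha_j(t_i-t_j)-\mu,\qquad \delta\le h\big(t_j-\Phi(t_j)\big)\le7\delta.\tag{5}$$

Set $\ell_i=\Phi(w_i)$ at action nodes and $\ell_s=\Phi(w_s)-2h\mu$ at states. Then $\|\ell-w\|\le8\delta$, and the entries of $\ell/\gamma$ are $(\log(1/\gamma)+2,\,Nk'+3)$-sparse.

Consider an action node with $w_i=t_j$. Each entry of $U_i(\ell)$ is the expectation of $X-\ell_i$. Here $X$ is a random reward in $\{0,1\}$ with probability $\theta$, and otherwise it is $\ell$ at the next state. By (5), entrywise and for all $\chi\in[1-\sigma,1+\sigma]$,

$$h\chi U_i(\ell)\ge h\alpha_jU_i(w)+\theta\delta/2-\mu-4\mu\ge h\alpha_jU_i(w)+\mu .$$

Now consider a state with $w_s=t_j$, and take $\chi=1$. The shift in $\ell_s$ contributes $2\mu$, and $-h\theta\bar c\ge-h\alpha_j\theta\bar c$ because $h(\alpha_j-1)\ge0$. Hence every option satisfies

$$h\cdot(\text{residual at }\ell)\ge h\alpha_j\cdot(\text{residual at }w)+\mu .$$

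For the floor, this also uses $h(-1-\Phi(-1))\ge0$.

Finally, suppose that node $i$ maximizes $h(\ell_i-p_i)$ and that this maximum is nonnegative. Then $h(p_{i'}-p_i)\ge h(\ell_{i'}-\ell_i)$ for all $i'$, and $-hp_i\ge-h\ell_i$. So replacing $\ell$ by $p$ can only increase $h$ times each residual or matrix entry at $i$. The oracle therefore answers $h$, and $(h,\ell/\gamma)$ is consistent.

Applying Lemma 2 to both signs gives a vector within $8\delta$ of $w$. Rounding it to a multiple of $\delta$ completes the proof. ∎

### B. A Formula for the Payoff

Forest expansions have been used for finite games in [13]–[15]. The version needed here also tracks costs.

Fix a stationary defender strategy and *charges* $c_s\ge0$, paid in place of its effort costs. The attacker faces a Markov decision process, so the guarantee is a minimum over pure stationary attack policies. Fix one such policy and an initial state.

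An *outcome* at $s$ consists of two actions $a,a'$ and a flag, leaked or hidden. Its weight is $x_s(a)y_s(a')$, multiplied by $\rho_s$ if hidden. The defender plays $a$ if leaked and $a'$ if hidden, so an outcome determines an expected reward and a transition law.

A *term* $F$ chooses an outcome at every state and a spanning forest on $\mathcal S$ directed toward its roots. Let $\gamma_F$ be the product of the transition probabilities along its edges, and discard terms with $\gamma_F=0$. Define

$$\mathrm{wt}(F)=\gamma_F\,\vartheta^{\#\text{roots}}\prod_s(\text{weight of the outcome at }s).$$

Let $R_F$ and $c_F$ be the reward and the charge at the root reached from the initial state.

The payoff vector is $\vartheta(\vartheta\,\mathrm{Id}+\mathrm{Id}-\bar P)^{-1}\bar r$, where $\bar P$ and $\bar r$ are the induced transition matrix and net rewards. By the matrix-forest theorem [16], entry $(s,\bar s)$ of this matrix is the weighted fraction of forests in which $s$ has root $\bar s$. In that theorem roots have weight $\vartheta$ and edges have their $\bar P$-weights. Expanding over outcomes gives

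$$\text{payoff}=\frac{Z^R-Z^c}{Z},\qquad (Z,Z^R,Z^c)=\sum_F\mathrm{wt}(F)\,(1,R_F,c_F).\tag{6}$$

There are at most $(2n|\mathcal D|^2)^n$ terms, and $2^{-2nL}\le\gamma_F\le1$.

Suppose that the payoff is at least $-1$, so $Z^c/Z\le2$. Multiply one weight by a factor in $[1/(1+\delta),1]$ without increasing any charge. Each ratio $\mathrm{wt}(F)/Z$ changes by a factor in $[1/(1+\delta),1+\delta]$. Hence the payoff falls by at most $3\delta$.

### C. Analysis of Algorithm 1

Every step restricts the defender, so no value increases. We show by induction that each step lowers the sum of the state values by at most $3n\delta$. There are at most $2n|\mathcal D|(\log(2I/\delta)+3)$ steps. The total loss, and hence the loss at each state, is then at most $\epsilon/2$. In particular, the floor is never active at the fixed point of a retained game.

*Introducing the interval $[2^{-I},2^I]$.* Every old option has a new option within total variation $\eta=2|\mathcal D|2^{-I}$ whose cost is larger by at most $\eta/\lambda$. The new operator thus satisfies $T(w)\ge w-(2+1/\lambda)\eta$ at the old fixed point $w$. Since $T^2$ is a monotone $\beta$-contraction, each value falls by at most $2(2+1/\lambda)\eta/\theta\le\delta$.

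*Splitting an interval.* The option set at the node is the union of the two new option sets. One of them contains an option that is optimal at the current fixed point, so that half has unchanged values. Choosing by estimated sums loses at most $2n\delta$.

*Shrinking to an endpoint.* Consecutive grid points have ratio at most $1+\delta$, and $\bar c$ is nondecreasing. An optimal stationary strategy therefore becomes admissible after one weight is multiplied by a factor in $[1/(1+\delta),1]$. By (6), each value falls by at most $3\delta$.

At the end the defender has one option at each node, so the final values are its guarantee. All weights lie in $[2^{-I},2^{|\mathcal D|I}]$ and have polynomial length. Lemma 1 gives the time bound. ∎

## Appendix B: Proof of Proposition 2

In this appendix $\epsilon$ is the reduced accuracy used inside Algorithm 2, and $\tilde v$ is the value of the penalized game at $\theta=2^{-J}$. The integers $B,D,G,J$ have polynomial length, so the time bound follows from Proposition 1 and [10].

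### A. Transferring a Guarantee

Fix $W\ge B$. A *configuration* $e$ lists $e_0=\log(1/\vartheta)$, the logarithms of the positive weights of a strategy, and the logarithms $f_s$ of the charges at some chosen states. The other states have fixed charges of at most $W^2$. The dimension of $e$ is at most $m$. Write $g(e)$ for the guarantee with these charges.

A *test* is an integer vector $\omega$ with $\|\omega\|_1\le K$. Configurations $e,e'$ are *similar* if, for every test, $\langle\omega,e\rangle$ and $\langle\omega,e'\rangle$ are equal, or both at least $W$, or both at most $-W$.

*Lemma 4:* Suppose that $g(e)\ge-1$.

1. If $e'$ is similar to $e$, then $\|g(e')-g(e)\|\le\epsilon/2$.
2. Let $z$ be an integer vector such that $\langle\omega,z\rangle>0$ implies $\langle\omega,e\rangle\ge W$ for every test. Then $e+\tau z$ is similar to $e$ for all $\tau\ge0$. On $[\tau,\infty)$, the map $\tau'\mapsto g(e+\tau'z)$ has Lipschitz constant at most $4K\|z\|\Gamma2^{-W/2-\tau}$.

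*Proof:* Fix an attack policy and an initial state. In (6), write $\mathrm{wt}(F)=\gamma_F2^{\langle\omega_F,e\rangle}$, where $\|\omega_F\|_1\le4n$. Choose $F^*$ maximizing $\langle\omega_F,e\rangle$. At every configuration, divide the three sums by the weight of this same $F^*$. Then $Z\ge1$ everywhere, and $Z\le\Gamma$ at $e$.

Each summand is now a coefficient times 2 raised to a test value. The test is $\omega_F-\omega_{F^*}$, plus a unit vector when the summand contains a variable charge. In each sum the coefficients total at most $\Gamma W^2\le\Gamma2^{W/2}$.

None of these test values is at least $W$ at $e$. For tests without a charge, this follows from the choice of $F^*$. For the others, such a value would give $Z^c\ge2^W/\Gamma>2\Gamma\ge2Z$, contradicting $g(e)\ge-1$.

Consequently each exponential is either unchanged at $e'$ or at most $2^{-W}$ at both points. Each sum changes by at most $\Gamma2^{-W/2}$, and the payoff changes by at most $3\Gamma2^{-W/2}\le\epsilon/2$. Minimizing over attack policies proves part 1.

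In part 2, similarity follows by applying the hypothesis to $\omega$ and $-\omega$. Every nonconstant exponential has the form $2^{-a-j\tau}$, with $a\ge W$ and an integer $1\le j\le K\|z\|$. Each sum therefore has derivative at most $K\|z\|\Gamma2^{-W/2-\tau}$ in absolute value. The payoff stays in $[-2,1]$, so the quotient rule gives the stated bound. It passes to the minimum over attack policies. ∎

### B. From the Penalized Game to the SDG

Let $e,z$ be as in Algorithm 2, and take $W=2D$. Give each inexpensive state the fixed charge $c(\rho_s)\le\kappa(D+1)\le W^2$. Then $g(e)$ is the guarantee obtained in (M1). Put $g_\tau=g(e+\tau z)$.

*Lemma 5:* For all $\tau\ge0$, we have $g_\tau\ge\tilde v-\epsilon$ and $\|g_\tau-\hat v\|\le\epsilon$. The Lipschitz constant of $g_{\tau'}$ on $[\tau,\infty)$ is at most $D^22^{-D-\tau}$. At each state, the true cost of $\sigma_\tau$ is at most its charge, and at most $D^3(1+\tau)$.

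*Proof:* In (M1) we have $I\le2J$, so $\|e\|\le2|\mathcal D|J$ and $\|z\|\le B^3\le D$. Integrality in (M3) gives $z_0=q_0B$, and it gives $q_0\ge1$ in each cost coordinate of $z$. If a test has $\langle\omega,z\rangle\ge1$, then

$$\langle\omega,e\rangle\ge\frac G{q_0}\Big(1-\frac14\Big)-K\ge3D-K\ge W .$$

Lemma 4 and Proposition 1 now give the assertions about $g_\tau$.

Every true cost is at most $\kappa(1+\|e\|+\tau D)\le D^3(1+\tau)$. At an expensive state this is at most $2^{G+\tau}$, and hence at most the charge. At an inexpensive state, $\log\rho_s\le D<W$, so the corresponding coordinate of $z$ is nonpositive. Its true cost thus never increases. ∎

As $\tau$ ranges over $[0,\infty)$, the discount parameter in $e+\tau z$ ranges over all $\theta\in(0,2^{-J}]$. For each such $\theta$, the corresponding $\sigma_\tau$ guarantees $\tilde v-\epsilon$ in the true SDG. In particular,

$$v_\beta\ge\tilde v-\epsilon\qquad\text{whenever }\theta\le2^{-J}.\tag{7}$$

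### C. From the SDG to the Penalized Game

Define $X_0=D$ and $X_{i+1}=2^{BX_i}$.

*Lemma 6:* If $1/\vartheta\ge X_{n+1}$, then $v_\beta\le\tilde v+3\epsilon$.

*Proof:* We use a standard consequence of Cramer's rule and polyhedral decomposition [17]. Let $\{e:Ae\le b\}$ be a nonempty polyhedron whose rows are tests, and put $B_0=mK^m\le B/4$. Each of its points is the sum of a point of the polyhedron of norm at most $B_0\|b\|$ and a *recession direction*, that is, a vector $z$ with $Az\le0$.

By continuity at the given $\beta$, some stationary strategy with positive finite weights guarantees $v_\beta-\epsilon$. Put $\eta_s=\log(1+\rho_s)$, so that its costs are $\kappa\eta_s$. Since there are only $n$ states, we can choose

- $W\in\{B,B^2,\dots,B^{n+1}\}$ with no $\eta_s$ in $(W,BW]$;
- $X\in\{X_0,\dots,X_n\}$ with no $\eta_s$ in $(X,2^{BX}]$.

Note that $BW\le D\le X$. Call a state *low* if $\eta_s\le W$, *middle* if $BW<\eta_s\le X$, and *high* otherwise. Form the configuration $e$ of this strategy with its true costs as charges, fixed at low states and variable elsewhere.

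Let $\Pi$ consist of the configurations $e'$ similar to $e$ that satisfy $f'_s\ge\log(\kappa BW)$ at all middle and high states. It is a polyhedron containing $e$, with tests as rows and right-hand sides of absolute value at most $W$. It therefore contains a point $e^{\circ}$ with $\|e^{\circ}\|\le B_0W\le D/4$.

Let $\Pi'$ be obtained by adding the constraints $\log\rho'_s\le X$ at middle states. It still contains $e$, and its right-hand sides are bounded by $X$. Thus $e$ differs from a recession direction of $\Pi'$ by at most $B_0X$ in each coordinate. On the other hand,

$$e_0\ge BX>B_0X,\qquad f_s\ge BX-\log B>B_0X\quad\text{at high states}.$$

So that direction is positive in all these coordinates. The linear system asking for a recession direction of $\Pi'$ that is at least one in these coordinates is therefore feasible. By the polyhedral fact, it has a solution $z$ with $\|z\|\le B_0$.

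Choose $\tau$ so that $e'=e^{\circ}+\tau z$ has $e'_0=\log(2^J-1)$. Then $\tau\ge(J-D)/B_0\ge2G$, and $e'\in\Pi$. We compare the penalized costs of the strategy in $e'$ with its charges.

- At a low state, similarity gives either $\rho'_s=\rho_s$ or $\rho'_s\le2^{-W}$. In both cases $\rho'_s\le2^D$, and the cost exceeds the charge by at most $2\kappa2^{-W}\le\epsilon$.
- At a middle state, $z$ is nonpositive in the coordinate $\log\rho_s$. Hence $\log\rho'_s\le B_0W\le D$, and the cost is at most $\kappa BW\le2^{f'_s}$.
- At a high state, $f'_s\ge\tau-D\ge G$, and every penalized cost is at most $2^G$.

This strategy therefore guarantees $g(e')-\epsilon$ in the penalized game at $\theta=2^{-J}$. By Lemma 4, $\tilde v\ge g(e)-3\epsilon/2\ge v_\beta-3\epsilon$. ∎

Since $X_{n+1}\ge2^J$, Lemma 6 and (7) give

$$\tilde v-\epsilon\le v_\beta\le\tilde v+3\epsilon\qquad\text{whenever }1/\vartheta\ge X_{n+1}.\tag{8}$$

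The accuracy can be chosen arbitrarily small, so $v_\beta$ converges. Its limit also satisfies (8). Together with Lemma 5, this proves parts 1 and 2 of Proposition 2, with error $4\epsilon$.

### D. The Counter Strategy

The following argument adapts [5] to unbounded costs. For $u\ge u_1$, put $\tau=\alpha\log(u/u_1)$ and write $g^u=g_\tau$. Since $\alpha z_0=1+\alpha/2$, the discount parameter associated with $u$ is

$$\vartheta(u)=\frac{2^{-\tau z_0}}{2^J-1}=\frac{\epsilon\alpha}{2u}\,2^{-\tau/2}.$$

Thus $\phi(u)=\epsilon2^{-\tau/2}$ satisfies $\phi'=-\vartheta$. Also $\alpha\le1$ and $u_1\ge2^D$, so $u\ge2^{D+\tau}$.

Let $\xi_t=r_t-\hat v(s_t)+4\epsilon$, and consider one step from $u=u_t$ to $u'=u_{t+1}$. By Lemma 5,

$$|u'-u|\le|\xi_t|\le\Xi:=2D^3(1+\tau).$$

Moreover, $\Xi^2\le12D^62^{\tau}\le\epsilon u/16$, so $\Xi\le u/16$. Between $u$ and $u'$ we consequently have $|\vartheta'|\le2\vartheta(u)/u$. Taylor's formula and $u'-u\ge\xi_t$ yield

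$$\phi(u)-\phi(u')\ge\vartheta(u)(\xi_t-\epsilon).\tag{9}$$

The Lipschitz bound in Lemma 5, together with $(1+\tau)2^{-\tau/2}\le2$, gives

$$\|g^{u'}-g^u\|\le\frac{3D^22^{-D-\tau}\alpha\,\Xi}{u}\le\frac{24D^52^{-D}}{\epsilon}\,\vartheta(u)\le\epsilon\,\vartheta(u).\tag{10}$$

The vector $g^u$ solves the attacker's Bellman equation with the charges, and the true costs are no larger. So, against any attacker and conditionally on the past,

$$\mathbb E_t[g^u(s_{t+1})]-g^u(s_t)\ge\vartheta(u)\big(g^u(s_t)-\mathbb E_t[r_t]\big).\tag{11}$$

Define $Y_t=g^{u_t}(s_t)-\phi(u_t)\in[-2,1]$. Combining (9)–(11) with $\|g^u-\hat v\|\le\epsilon$ gives

$$\mathbb E_t[Y_{t+1}]-Y_t\ge\epsilon\,\vartheta(u_t).$$

Hence $\mathbb E\sum_t\vartheta(u_t)\le3/\epsilon$, and

$$\mathbb E[\hat v(s_t)]\ge\mathbb E[Y_t]-\epsilon\ge Y_1-\epsilon\ge\hat v(s_1)-3\epsilon.\tag{12}$$

The correction $u_{t+1}-u_t-\xi_t$ in (4) can be positive only when $u_t\le2u_1$. In that case it is at most $4D^3$, and $\vartheta(u_t)\ge2^{-J}/4$. The expected sum of all corrections is therefore at most $48D^32^J/\epsilon\le\epsilon2^{2J}$. Since $u_{T+1}\ge u_1$, it follows that $\mathbb E\sum_{t\le T}\xi_t\ge-\epsilon2^{2J}$.

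For $T\ge2^{2J}$, this and (12) give

$$\mathbb E\Big[\frac1T\sum_{t\le T}r_t\Big]\ge\hat v(s_1)-8\epsilon\ge v_1(s_1)-12\epsilon .$$

The initial division of the accuracy by 16 proves part 3.

For part 4, suppose that a strategy ensures $S_T:=\mathbb E\sum_{t\le T}r_t\ge aT$ for all $T\ge T_0$ and all attackers, where $a\in(0,1]$. Since $r_t\le1$, we have $S_T\ge-T_0$ for $T<T_0$. Its normalized discounted payoff is thus

$$\theta^2\sum_{T\ge1}\beta^{T-1}S_T\ge a-2\theta^2T_0^2 .$$

By Fact 1, $a\le v_\beta(s_1)+2\theta^2T_0^2$. Letting $\beta\to1$ gives $a\le v_1(s_1)$. ∎

## Appendix C: Proof of Proposition 3

For part 1, the numbers $X_i'=2BX_i$ satisfy $X'_{i+1}\le2^{X'_i}$. Hence $X_{n+1}+1\le\exp^{(n+1)}(2BD)$, where $2BD=2^{\mathrm{poly}(L+k)}$. The claim follows from (8).

For part 2, define $\eta_1=4$ and $\eta_{i+1}=\eta_ie^{\eta_i}/2$, so that $\eta_i\ge\mathrm{tow}(i+1)$. Let the defender spend $\eta_i/32$ in state $i\le n$, and nothing after a breach. Put

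$$p_i=\prod_{j<i}e^{-\eta_j}=\frac{2^{3-i}}{\eta_i}.$$

Starting from state $1$, the probability of being in state $i\le n$ in any given timeslot is at most $p_i$, because this requires $i-1$ consecutive leaks. The expected cost per timeslot is therefore at most $\sum_ip_i\eta_i/32\le1/4$.

Likewise, the probability that the breach occurs in a given timeslot is at most

$$p_{n+1}\le\frac{2}{\mathrm{tow}(n+2)}\le\frac1{4\,\mathrm{tow}(n)}.$$

The normalized reward lost to a breach is at most $p_{n+1}/\theta$. This is at most $1/4$ when $1/\theta\le\mathrm{tow}(n)$, and then $v_\beta(1)\ge1/2$.

To compute the limit, put $\Delta_1=0$, $\Delta_{i+1}=e^{32(\Delta_i+1)}$ and $\bar V(i)=\Delta_{n+1}-\Delta_i\ge0$. Letting the intruder advance after every leak shows that, for $i\le n$ and every $\beta<1$,

$$(\mathcal T\bar V)(i)\le1+\Delta_{n+1}+\sup_{q>0}\Big\{\frac{\ln q}{32}-q\Delta_{i+1}\Big\}\le1+\Delta_{n+1}-\frac{\ln\Delta_{i+1}}{32}=\bar V(i).$$

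Also $(\mathcal T\bar V)(n+1)=0=\bar V(n+1)$. By monotonicity, $V_\beta\le\bar V$ for every $\beta$. Hence $v_\beta=\theta V_\beta\to0$. ∎

## References

[1] X. He, M. M. Islam, R. Jin, and H. Dai. Foresighted deception in dynamic security games. In *Proc. of IEEE ICC*, 2017.

[2] L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci. USA*, 39:1095–1100, 1953.

[3] OpenAI. Strongly polynomial linear programming. Preprint, 2026.

[4] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[5] J.-F. Mertens and A. Neyman. Stochastic games. *Int. J. Game Theory*, 10:53–66, 1981.

[6] J. Bolte, S. Gaubert, and G. Vigeral. Definable zero-sum stochastic games. *Math. Oper. Res.*, 40(1):171–191, 2015.

[7] E. Solan and N. Vieille. Computing uniformly optimal strategies in two-player stochastic games. *Economic Theory*, 42:237–253, 2010.

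[8] M. Oliu-Barton. New algorithms for solving zero-sum stochastic games. *Math. Oper. Res.*, 46(1):255–267, 2021.

[9] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[10] A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 261:515–534, 1982.

[11] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[12] A. Asadi and K. Chatterjee. The computational complexity of concurrent stochastic games: Exact value and approximation. arXiv:2611.30447, 2026.

[13] E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 16:831–845, 2003.

[14] M. Oliu-Barton. The asymptotic value in finite stochastic games. *Math. Oper. Res.*, 39(3):712–721, 2014.

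[15] S. K. S. Frederiksen and P. B. Miltersen. Monomial strategies for concurrent reachability games and other stochastic games. In *Proc. of Reachability Problems*, 2013.

[16] P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra Appl.*, 356:253–274, 2002.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
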